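# How Far Can the c-value Go Beyond Squared Error?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The c-value of Trippe, Deshpande and Broderick measures confidence that a new estimate has smaller loss than a default on the observed data. It is computed from a lower confidence bound on the difference in loss. Their bounds are for squared error, and they propose looking for bounds that work for any loss.

We determine how tight such bounds can be when a monotone rule of at most linear growth is applied to each of $n$ Gaussian observations, of fixed dimension and identity covariance, and is compared with the maximum likelihood estimate. In the worst case over additive, even, convex, Lipschitz losses, the minimax slack of a valid bound has upper growth exponent exactly $1-\rho/2$. The number $\rho\in[0,1]$ is explicit for affine rules and is zero for every other rule. In particular, under absolute error, a scalar posterior mean admits a polynomial improvement on the trivial slack $n$ if and only if its proper prior is a nondegenerate Gaussian. For shrinkage towards the grand mean we find the exact rate under absolute error. We also find the sharp threshold on the loss ratio below which improvements in maximum error can be certified as the dimension grows.

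*Keywords:* Decision Theory, Normal Means, Shrinkage, Loss Estimation, Minimax Lower Bounds

## 1 Introduction

An analyst who replaces the maximum likelihood estimate (MLE) with a shrinkage estimate would like evidence that the change helped on the data at hand. Trippe, Deshpande and Broderick (2021) supply such evidence with the c-value, which they compute from a high-probability lower bound on the difference in loss. Their definition allows any loss, but all of their bounds concern squared error. They close by asking for extensions to other losses and estimates, and suggest that a parametric bootstrap might give a loss-agnostic construction.

Validity alone is easy to achieve, because a very conservative bound is valid. The question is how close a valid bound can come to the true difference in loss. For normal means, we show that the answer depends sharply on the estimate. Our lower bounds apply to every construction, including the bootstrap. Three examples with unit noise variance illustrate the results.

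**Shrinkage under absolute error.** The Lindley–Smith estimate shrinks $N$ observations towards their average by an amount set by a prior variance $\tau^2$. For $\tau\ge1$ we give a valid bound within $O(\sqrt N)$ of the difference in absolute error. For $0<\tau<1$ the best possible gap has order $N^{1-\tau^4/2}(\log N)^{-3/2}$. The simulations of Trippe et al. use $\tau=1$, which is exactly the boundary.

**Shrinkage under maximum error.** With $\tau=1/2$ and $N$ large, the same estimate can halve the maximum error while every valid c-value exceeds $0.95$ with probability at most $0.05+o(1)$. The critical loss ratio is $2/5$ in this case.

**Non-Gaussian priors.** Replace the Gaussian prior by a Laplace, horseshoe, spike-and-slab or any other non-Gaussian proper prior on each coordinate. Under absolute error, no valid bound for the posterior mean then has a gap of $O(N^{1-\kappa})$ uniformly in the parameter, for any $\kappa>0$.

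### 1.1 Organization and contributions

Section 2 defines the slack of a bound, states the main results and reviews related work. Section 3 treats the Lindley–Smith estimate. Section 4 treats affine estimates, and includes a finite-sample bound for correlated noise and Lipschitz losses under a matrix condition that limits shrinkage. Section 5 explains the obstruction for nonlinear estimates, and Section 6 discusses limitations. All proofs are in the Appendix.

## 2 Measuring the slack of a bound

Let $\hat\theta(y)$ be a default estimate and $\theta^*(y)$ an alternative. Following Trippe et al., the *win* is
$$W(\theta,y)=L(\theta,\hat\theta(y))-L(\theta,\theta^*(y)).$$
A bound $b(y,\alpha)$ is *valid* if $\mathbb P_\theta[W\ge b(y,\alpha)]\ge\alpha$ for all $\theta$. We call a statistic $c(y)$ a *valid c-value* if
$$\mathbb P_\theta[W\le0\text{ and }c(y)>\alpha]\le1-\alpha\qquad\text{for all }\theta\text{ and }\alpha.\tag{1}$$
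Trippe et al. show that valid bounds yield the valid c-value $\inf\{\alpha:b(y,\alpha)\le0\}$.

Fix $\alpha\in(1/2,1)$. The *slack* of a comparison is the smallest median gap that a valid bound can guarantee:
$$s=\inf\big\{r\ge0:\text{ some valid }b\text{ has }\mathbb P_\theta[W-b(y,\alpha)\le r]\ge\tfrac12\text{ for all }\theta\big\}.$$

**Model and estimates.** Fix $d\ge1$ and observe $y_i=\theta_i+\epsilon_i$ for $i=1,\dots,n$, with independent $\epsilon_i\sim\mathcal N(0,I_d)$. The default is $\hat\theta_i=y_i$ and the alternative is $\theta_i^*=\delta(y_i)$. By a *rule* we mean a Borel map $\delta:\mathbb R^d\to\mathbb R^d$ that is monotone and has at most linear growth:
$$(\delta(y)-\delta(y'))^\top(y-y')\ge0,\qquad\|\delta(y)\|\le K(1+\|y\|).$$
Examples are posterior means under proper priors, and penalized least squares estimates with any nonnegative penalty, convex or not.

**Losses.** The loss of an estimate $\theta'$ is $\sum_i\ell(\theta_i'-\theta_i)$. We take $\ell$ from the class $\mathcal L$ of even, convex, 1-Lipschitz functions with $\ell(0)=0$. This class includes absolute error and scaled Huber losses. It is a complete metric space under the distance $\sup_u|\ell(u)-\ell'(u)|/(1+\|u\|^2)$.

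Write $s_n$ for the slack in this model, and define its exponent by
$$\gamma(\delta,\ell)=\limsup_{n\to\infty}\frac{\log(1+s_n)}{\log n}.$$
The exponent $1$ is trivial, since treating $y$ as if it were $\theta$ already gives $s_n=O(n)$. Finally, put
$$\rho(\delta)=\begin{cases}\max\{r\in[0,1]:CC^\top\succeq r(I-C)(I-C)^\top\}&\text{if }\delta(y)=Cy+k,\\[2pt]0&\text{if }\delta\text{ is not affine.}\end{cases}$$

Our first main result gives the worst-case exponent of every rule.

**Theorem 2.1.** *For every rule $\delta$ other than the identity,*
$$\max_{\ell\in\mathcal L}\gamma(\delta,\ell)=1-\frac{\rho(\delta)}2.$$
*If $\delta$ is affine, the maximum is attained by $\ell(u)=\|u\|$ when $\rho=1$, and by $\ell(u)=|\omega^\top u|$ for a suitable unit vector $\omega$ when $\rho<1$. If $\delta$ is not affine, it is attained by every loss in a dense $G_\delta$ subset of $\mathcal L$.*

Thus exponent $1/2$ is available for all of $\mathcal L$ exactly when $\delta$ is affine and $C+C^\top\succeq I$. In one dimension, the estimate must put weight at least one half on the observation.

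For nonlinear rules, Theorem 2.1 does not name a hard loss. Our second main result shows that absolute error is hard for the most common scalar rules.

**Theorem 2.2.** *Let $d=1$ and $\ell(u)=|u|$.*

*(a) Let $\delta$ be the posterior mean under a proper prior. If the prior is Gaussian with variance $\tau^2\ge0$, then $\gamma(\delta,\ell)=1-\min(1,\tau^4)/2$. For every other prior, $\gamma(\delta,\ell)=1$.*

*(b) If a rule vanishes on an interval of positive length, as soft and hard thresholding do, then $\gamma(\delta,\ell)=1$.*

A c-value concerns only the sign of the win. When the two risk functions cross, certifying the sign is as hard as bounding the win.

**Corollary 2.3.** *Let $\delta$ be a rule other than the identity, and let $\rho=\rho(\delta)$.*

*(a) For $\ell\in\mathcal L$ and $\gamma>1-\rho/2$, there are valid c-values that tend to $1$ in probability along every parameter sequence with $\mathbb P_\theta[W\ge n^\gamma]\to1$.*

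*(b) Let $\rho<1$ and $\gamma<1-\rho/2$. Let $\ell$ be one of the maximizing losses exhibited in Theorem 2.1 or 2.2, and suppose that the difference between the risks of $\delta$ and the MLE takes both signs. For any valid c-values, there are parameters along an infinite sequence of $n$ with*
$$\mathbb P_\theta[W\ge n^\gamma]\to1\qquad\text{and}\qquad\limsup\mathbb P_\theta[c(y)>\alpha]\le1-\alpha.$$

*Remark 2.4.* Squared error behaves differently. Suppose $d=1$ and $G(y)=y-\delta(y)$ is bounded and Lipschitz, as for soft thresholding. The squared error win differs from the statistic $\sum_i\{2G'(y_i)-G(y_i)^2\}$ by $2\sum_i\{\epsilon_iG(y_i)-G'(y_i)\}$. This difference has mean zero by Stein's identity and has variance $O(n)$, so the slack is $O(\sqrt n)$.

### 2.1 Related work

**Estimating loss and risk.** Stein (1981), Lu and Berger (1989) and Fourdrinier and Wells (2012) study estimates of squared error risk and loss. Bellec and Zhang (2021) quantify the accuracy of Stein's estimate for nonlinear estimators and for differences between them. Oliveira, Lei and Tibshirani (2021) estimate squared error risk by adding auxiliary Gaussian noise, a device that also appears in our Bound 4.1.

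The closest work we know for a non-quadratic loss is by Mukherjee, Brown and Rusmevichientong (2015). They construct consistent risk estimates for linear shrinkage under a predictive check loss, subject to a condition on the variances. Our results give optimal exponents and cover all monotone rules.

**Functionals and deconvolution.** Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011) show that functionals such as $\sum_i|\theta_i|$ are hard to estimate. Theorem 2.2(b) is an instance of that phenomenon. Our affine upper bounds for $\rho<1$ use Fourier truncation as in Butucea and Comte (2009). Lower bounds from oscillating perturbations are standard in deconvolution (Fan, 1991). Polyanskiy and Wu (2019) show that two-prior arguments are tight for separable functionals, and find similar changes of rate in species problems.

The affine rates come from combining these methods with an exact formula for the risk. Our main new contributions are the proofs that polynomial rates force a rule to be affine and a prior to be Gaussian, and the sharp threshold in Theorem 3.2. The use of Hadamard's factorization theorem to characterize normality goes back to Cramér (1936).

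## 3 Special case: shrinking towards the grand mean

In this section $y\sim\mathcal N(\theta,I_N)$, the default is $y$, and the alternative is the estimate of Lindley and Smith (1972),
$$\theta^*(y)=ay+(1-a)\bar y\mathbf 1_N,\qquad a=\frac{\tau^2}{1+\tau^2},$$
with $\tau>0$ fixed. This is the first comparison that Trippe et al. analyze.

### 3.1 Absolute error

**Theorem 3.1.** *Under the loss $\|\theta'-\theta\|_1$, the slack is $O(\sqrt N)$ if $\tau\ge1$. If $\tau<1$, it has exact order*
$$N^{1-\tau^4/2}(\log N)^{-3/2}.$$

To see where $\tau^4$ comes from, ignore $\bar y$. The error in coordinate $i$ is then $-(1-a)(\theta_i-\tau^2\epsilon_i)$. The loss therefore depends on $\theta_i$ through noise of variance $\tau^4$, whereas the data show $\theta_i$ through noise of variance $1$. When $\tau<1$, the loss is sensitive to detail that the data blur.

### 3.2 Maximum error and other norms

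For maximum error, even an improvement by a constant factor can be impossible to certify.

**Theorem 3.2.** *(a) For each $N$, let the loss be a norm $\|\cdot\|_\circ$ of the error, with Euclidean Lipschitz constant $\lambda_N$. Suppose $\mathbb E\|\epsilon\|_\circ/\lambda_N\to\infty$. There are valid c-values that tend to $1$ in probability whenever, for some fixed $r<\min(1,2a)$,*
$$\mathbb P_\theta\big[\|\theta^*-\theta\|_\circ\le r\|y-\theta\|_\circ\big]\to1.$$

*(b) Let the loss be $\|\cdot\|_\infty$, and let $2a<r<1$. There are parameters along which $\|\theta^*-\theta\|_\infty/\|y-\theta\|_\infty\to r$ in probability, while every sequence of valid c-values has $\limsup\mathbb P_\theta[c(y)>\alpha]\le1-\alpha$.*

The maximum norm satisfies the condition in (a). For $\tau<1$ its threshold is therefore exactly $2\tau^2/(1+\tau^2)$, and no norm covered by (a) has a smaller one.

## 4 Affine estimates under general losses

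The error $My+k-\theta$ of an affine estimate has the same mean as its residual $My+k-y$. If the noise has covariance $\Sigma$, the covariance of the error minus that of the residual is
$$S_M=M\Sigma+\Sigma M^\top-\Sigma.$$
When $S_M\succeq0$, adding independent $\mathcal N(0,S_M)$ noise to the residual reproduces the law of the error at every $\theta$. This gives a bootstrap bound that can be computed by simulation.

**Bound 4.1 (Correlated noise: affine estimates and a Lipschitz loss).** *Observe $y\sim\mathcal N(\theta,\Sigma)$, and compare $\hat\theta=Ay+k'$ with $\theta^*=Cy+k$, where $S_A\succeq0$ and $S_C\succeq0$. Let $L(\theta,\theta')=L_0(\theta'-\theta)$ with $L_0$ being $\lambda$-Lipschitz. With $Z$ standard normal, set*
$$\widehat W=\mathbb E_ZL_0\big(\hat\theta-y+S_A^{1/2}Z\big)-\mathbb E_ZL_0\big(\theta^*-y+S_C^{1/2}Z\big),$$
$$b(y,\alpha)=\widehat W-\lambda\sigma\sqrt{2\log\tfrac1{1-\alpha}},$$
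*where $\sigma=\sum_{M=A,C}\big(\|M\Sigma^{1/2}\|_{\rm OP}+\|(I-M)\Sigma^{1/2}\|_{\rm OP}\big)$.*

**Theorem 4.1.** *Bound 4.1 is valid at every level $\alpha\in(0,1)$. For every $\theta$, it lies at most $2\lambda\sigma\sqrt{2\log\{1/(1-\alpha)\}}$ below the win with probability at least $\alpha$.*

For the posterior mean under a Gaussian prior with covariance $\Gamma\succ0$, the condition $S_C\succeq0$ is equivalent to $\Gamma\succeq\Sigma$. In the model of Section 2, the condition says that $\rho=1$. The next result gives the cost of violating it.

**Proposition 4.2.** *In the model of Section 2, let $\delta$ be an affine rule other than the identity, and let $\rho=\rho(\delta)$.*

*(a) For every $\ell\in\mathcal L$, we have $s_n\le n^{1-\rho/2+o(1)}$. If $\rho=1$, then $s_n\lesssim\sqrt n$. If $d=1$ and $0<\rho<1$, then $s_n\lesssim n^{1-\rho/2}(\log n)^{-3/2}$.*

*(b) If $\rho<1$, then $s_n\gtrsim n^{1-\rho/2}(\log n)^{-3/2}$ for some loss $\ell(u)=|\omega^\top u|$. If $\rho=1$, then $s_n\gtrsim\sqrt n$ for $\ell(u)=\|u\|$.*

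## 5 The obstruction for nonlinear estimates

Say that a function $F$ on $\mathbb R^d$ has *Gaussian decay* if $|F(t)|\le je^{-\|t\|^2/j}$ for some $j\in\mathbb N$ and all $t$. The inverse Fourier transform of such a function extends to an entire function on $\mathbb C^d$ bounded by $Ke^{K\|z\|^2}$.

Let $\phi$ be the standard normal density and $R_\ell(\theta)=\mathbb E_\theta\ell(\delta(y)-\theta)$ the risk for one observation. The risk is continuous and has at most linear growth. Define
$$F_{\mu,\ell}(t)=\int e^{it^\top\theta}R_\ell(\theta)\phi(\theta-\mu)\,d\theta.$$

**Lemma 5.1.** *If $F_{\mu,\ell}$ fails to have Gaussian decay for some $\mu$, then $\gamma(\delta,\ell)=1$. In particular, this holds if $R_\ell$ has no entire extension.*

For Theorem 2.2(a), we show that each complex zero of the marginal density of $y$ prevents the absolute error risk from being entire. Only Gaussian priors give marginals with no such zeros.

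For Theorem 2.1, we combine convex losses to form a cosine whose frequency matches $t$. This cancels $\theta$ and leaves the characteristic function of $\delta(y)$. The following characterization then applies.

**Lemma 5.2.** *Let $\delta$ be a rule. Suppose that for every $\mu$, the characteristic function of $\delta(y)$ under $y\sim\mathcal N(\mu,2I_d)$ has Gaussian decay. Then $\delta$ is affine.*

## 6 Discussion

Within our model, the loss-agnostic extension proposed by Trippe et al. has three regimes. It attains root-$n$ slack for affine rules that keep at least half the weight on the data. It attains a slower polynomial rate for the remaining invertible affine rules. For all other monotone rules, it cannot improve polynomially on the trivial bound.

These conclusions have limits. They are worst-case statements over $\theta$, and particular parameters may be easier. The exponent is a limit superior, so our nonlinear lower bounds hold along a subsequence of sample sizes, and they do not exclude slack $o(n)$. Theorem 2.1 fixes the rule and its dimension as $n$ grows, so it does not cover rules fitted to all the data, such as the James–Stein estimate. We leave open the case of non-monotone rules and the exact subpolynomial gain for smooth non-Gaussian priors.

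## Appendix

Constants may depend on $\alpha$, $d$ and $\delta$, but not on $n$ or $\theta$. For one observation, write $X=\delta(y)-\theta$ for the error and $w=\ell(\epsilon)-\ell(X)$ for the win. Note that $|w|\le\|\delta(y)-y\|$.

We use two standard facts about a $\lambda$-Lipschitz function of a standard normal vector (Boucheron, Lugosi and Massart, 2013). Its variance is at most $\lambda^2$, and it exceeds its mean by more than $r$ with probability at most $e^{-r^2/(2\lambda^2)}$.

### S1 Two reductions

**Lemma S1.** *If a statistic $\widehat W$ satisfies $\mathbb E_\theta(W-\widehat W)^2\le r^2$ for all $\theta$, then $\widehat W-r/\sqrt{1-\alpha}$ is a valid bound, and the slack is at most $2r/\sqrt{1-\alpha}$.*

*Proof.* By Markov's inequality, $|W-\widehat W|\le r/\sqrt{1-\alpha}$ with probability at least $\alpha$. ∎

Since $|w+\ell(\delta(y)-y)|\le2\|\epsilon\|$, the choice $\widehat W=-\sum_i\ell(\delta(y_i)-y_i)$ gives
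$$s_n=O(n)\quad\text{for every rule and every }\ell\in\mathcal L.\tag{S1}$$

For lower bounds, take $t\in\mathbb R^d$ and a prior $\pi=\mathcal N(\mu,vI_d)$. With expectations under $\theta\sim\pi$, define
$$D=\big|\mathbb E[e^{it^\top\theta}\ell(X)]-\mathbb Ee^{it^\top\theta}\,\mathbb E\ell(X)\big|,\qquad\eta=e^{-\frac{v\|t\|^2}{2(1+v)}},\qquad V=\mathbb E\|\delta(y)-y\|^2.$$

**Lemma S2.** *There are priors $\pi_0,\pi_1$ under which $w$ has means $\mathbb Ew-D/2$ and $\mathbb Ew+D/2$, and variance at most $2V$. The laws of $(y_1,\dots,y_n)$ under the two product priors are within total variation distance $(e^{n\eta^2}-1)^{1/2}$. Moreover, there are $\varepsilon_\alpha,K_\alpha>0$ such that*
$$n\eta^2\le\varepsilon_\alpha\quad\Longrightarrow\quad s_n\ge nD-K_\alpha\sqrt{nV}.$$

*Proof.* Let $h(\theta)=\cos(t^\top\theta+\varphi)-\mathbb E\cos(t^\top\theta+\varphi)$, with the phase $\varphi$ chosen so that $\mathbb E[h(\theta)\ell(X)]=D$. Put $\pi_0=(1+h/2)\pi$ and $\pi_1=(1-h/2)\pi$. These are probability measures with density at most $2$ relative to $\pi$. Since $\epsilon$ is independent of $\theta$, the claims about means and variances follow.

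The posterior under $\pi$ is Gaussian with covariance $\frac v{1+v}I$, so $|\mathbb E[h\mid y]|\le2\eta$. Each perturbed marginal of $y$ therefore has $\chi^2$ divergence at most $\eta^2$ from the unperturbed one. For $n$ observations the divergence is at most $e^{n\eta^2}-1$. The total variation bound follows from $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ and the triangle inequality.

Set $\beta=(\alpha-\frac12)/4$, $\varepsilon_\alpha=\log(1+\beta^2)$ and $r=\sqrt{2nV/\beta}$. Write $\mathbb P_j$ for the joint law under $\pi_j^{\otimes n}$. By Chebyshev's inequality, $\mathbb P_j[|W-n\mathbb E_jw|>r]\le\beta$. Any valid $b$ thus satisfies
$$\mathbb P_0[b>n\mathbb E_0w+r]\le1-\alpha+\beta,$$
and the same event has $\mathbb P_1$-probability at most $1-\alpha+2\beta$.

If $s<nD-2r$, this event occurs whenever $W-b\le s$ and $W\ge n\mathbb E_1w-r$. Hence $\mathbb P_1[W-b\le s]\le1-\alpha+3\beta<\frac12$. It follows that $s_n\ge nD-2r$. ∎

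For $\rho<1$, call $(\delta,\ell)$ *$\rho$-hard* if, along an infinite sequence of $n$, one can choose $(\mu,v,t)$ so that
$$n\eta^2\to0,\qquad V\le n^{o(1)},\qquad D\ge n^{-\rho/2-o(1)}.$$
By Lemma S2, this implies $\gamma(\delta,\ell)\ge1-\rho/2$.

### S2 Proofs for affine estimates

**Proof of Theorem 4.1.** We have $M\Sigma M^\top=(M-I)\Sigma(M-I)^\top+S_M$. So the Gaussian vectors $My+k-\theta$ and $My+k-y+S_M^{1/2}Z$ have the same law, and $W-\widehat W$ has mean zero. As a function of the standardized noise, $W-\widehat W$ is $\lambda\sigma$-Lipschitz. Apply Gaussian concentration to each tail. ∎

**Proof of Proposition 4.2(a).** In each case we give a statistic to which Lemma S1 applies. For $\rho=0$, use (S1). For $\rho=1$, use $\widehat W$ from Bound 4.1, where $\lambda=\sqrt n$ and $\sigma=O(1)$.

Now let $0<\rho<1$. Put $G=I-C$, and write $\phi_r$ for the $\mathcal N(0,rI)$ density. Since $X=C\epsilon-G\theta+k$,
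$$R_\ell=f*\phi_\rho,\qquad\text{where}\quad f(u)=\mathbb E\,\ell\big(k-Gu+(CC^\top-\rho GG^\top)^{1/2}Z\big).$$
The function $f$ is convex and Lipschitz. We take $\widehat W=n\mathbb E\ell(\epsilon)-\sum_iq(y_i)$, where $q$ estimates $R_\ell$. Because $\mathrm{Var}_\theta w=O(1)$,
$$\{\mathbb E_\theta(W-\widehat W)^2\}^{1/2}\lesssim n\sup_\vartheta|\mathbb E_\vartheta q-R_\ell(\vartheta)|+\sqrt n\,\Big(1+\sup_\vartheta\mathrm{Var}_\vartheta q\Big)^{1/2}.\tag{S2}$$

Let $T=\sqrt{\log n}$. Choose a smooth radial function $\chi$ that equals $1$ for $\|t\|\le T$ and $0$ for $\|t\|\ge T+1$, with derivatives bounded uniformly in $n$. Define real Schwartz functions $J$ and $B$ through their Fourier transforms,
$$\hat J(t)=e^{(1-\rho)\|t\|^2/2}\chi(t),\qquad\hat B(t)=e^{-\rho\|t\|^2/2}(1-\chi(t)),$$
and put $q=f*J$. Then $R_\ell-q*\phi_1=f*B$ and $\int B=0$. The bias of $q$ is therefore $O(\int\|u\||B(u)|\,du)$, and its Lipschitz constant is $O(\int|J|)$.

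By Cauchy–Schwarz and Plancherel, $\int(1+\|u\|)|F(u)|\,du\lesssim\|\hat F\|_{H^{d+1}}$ for any Schwartz function $F$, where $H^{d+1}$ is the Sobolev space. Direct differentiation gives
$$\|\hat B\|_{H^{d+1}}\le n^{-\rho/2+o(1)},\qquad\|\hat J\|_{H^{d+1}}\le n^{(1-\rho)/2+o(1)}.$$
Hence (S2) is at most $n^{1-\rho/2+o(1)}$.

For $d=1$ we refine the choice of $q$. Here $f''$ is a finite measure, so
$$Q=f*\phi_\rho-f*\phi_1=-\frac12\int_\rho^1f''*\phi_r\,dr$$
is continuous and integrable, with $|\hat Q(t)|\lesssim\min(1,t^{-2})e^{-\rho t^2/2}$. Take
$$q(y)=f(y)+\frac1{2\pi}\int_{-T}^T\hat Q(t)e^{t^2/2+ity}\,dt.$$
Its bias is at most $\int_{|t|>T}|\hat Q|\lesssim T^{-3}e^{-\rho T^2/2}$. Its first term is Lipschitz, and its second is uniformly $O(T^{-3}e^{(1-\rho)T^2/2})$. So (S2) is $O(n^{1-\rho/2}(\log n)^{-3/2})$. ∎

**Proof of Proposition 4.2(b).** Suppose $\rho<1$. By maximality, $CC^\top-\rho GG^\top$ has a unit null vector $\omega$. The number $g=\|G^\top\omega\|$ is positive, since otherwise both $G^\top\omega$ and $C^\top\omega$ would vanish, although their sum is $\omega$.

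Let $\ell(u)=|\omega^\top u|$ and $\nu=G^\top\omega/g$, and choose $\mu$ with $\omega^\top G\mu=\omega^\top k$. Under $\pi$ we can write
$$\ell(X)=g|S|,\qquad S=U+\sqrt\rho Z,\qquad U=\nu^\top(\theta-\mu)\sim\mathcal N(0,v),$$
with $Z$ standard normal and independent of $U$. Take $t=T\nu$. Conditioning on $S$ gives
$$\mathbb E\big[e^{iTU}|S|\big]=e^{-\frac{T^2v\rho}{2(v+\rho)}}\sqrt{v+\rho}\;H\Big(\frac{Tv}{\sqrt{v+\rho}}\Big),\qquad H(\xi)=\mathbb E\big[|Z|\cos(\xi Z)\big].$$
Two integrations by parts and the Riemann–Lebesgue lemma give $\xi^2H(\xi)\to-2\phi(0)$ as $\xi\to\infty$. For large $T$ and $v\ge1$, the displayed expectation is thus negative, while $\mathbb Ee^{iTU}\,\mathbb E|S|$ is positive. Therefore
$$D\gtrsim T^{-2}v^{-1/2}e^{-\rho T^2/2}.$$

For $\varepsilon\in[1/\log n,1]$, choose $v=\log n$ and $T^2=(1+1/v)\log(n/\varepsilon)$. Then
$$n\eta^2=\varepsilon,\qquad V=O(\log n),\qquad D\gtrsim(\varepsilon/n)^{\rho/2}(\log n)^{-3/2}.$$
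Taking $\varepsilon=\varepsilon_\alpha$ in Lemma S2 proves the lower bound. Taking $\varepsilon=1/\log n$ shows that $(\delta,\ell)$ is $\rho$-hard.

Suppose next that $\rho=1$. Take $\ell(u)=\|u\|$ and independent standard normal priors. Given the data, the $n$ terms of the win are independent. Each has positive conditional variance when $\delta(y_i)\ne y_i$, which occurs with positive probability, and each has a finite third moment.

Apply the law of large numbers to the conditional moments, and the Berry–Esseen theorem conditionally on the data. For every statistic $b$, this gives
$$\mathbb P[0\le W-b\le s]\le K(s+1)/\sqrt n+o(1).$$
A valid bound with median gap at most $s$ makes the left side at least $\alpha-\frac12$. Hence $s_n\gtrsim\sqrt n$. ∎

### S3 Proofs for shrinkage towards the grand mean

Write $g=1-a$ and $P=I-\mathbf 1\mathbf 1^\top/N$. The error of the alternative is
$$\theta^*-\theta=-gP\theta+a\epsilon+g\bar\epsilon\mathbf 1=-gP\theta+aP\epsilon+\bar\epsilon\mathbf 1.\tag{S3}$$
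For $\tau\ge1$, Bound 4.1 applies with $A=I$, $C=I-gP$ and $\sigma\le3$.

**Proof of Theorem 3.1.** The case $\tau\ge1$ follows from Theorem 4.1. For $\tau<1$ we compare with the rule $\delta(y)=ay$, which has $\rho=\tau^4$. Call its win $W^0$.

For the lower bound, note that $|W-W^0|\le N|\bar y|$. The two priors in the proof of Proposition 4.2(b) are symmetric, because $\mu=0$ and the covariance defining $D$ is real. Under either prior, $\mathbb E(N\bar y)^2=O(N\log N)$. The proof of Lemma S2 therefore applies to $W$ with $r=O(\sqrt{N\log N})$ and gives the same rate.

For the upper bound, (S3) shows that $W$ is within $O(\sqrt N)$ of the constant $\mathbb E_{P\theta}W^0$ in root mean square. With an independent standard normal scalar $Z$, the vector $Py+Z\mathbf 1/\sqrt N$ has law $\mathcal N(P\theta,I)$. Applied to this vector, the statistic from Proposition 4.2(a) estimates $\mathbb E_{P\theta}W^0$ at the stated rate. Averaging over $Z$ does not increase its mean squared error. Lemma S1 completes the proof. ∎

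**Proof of Theorem 3.2(a).** Put $m=\mathbb E\|\epsilon\|_\circ$. For $\tau\ge1$, take $\widehat W$ from Bound 4.1. For $\tau<1$, take
$$\widehat W=m-\mathbb E_Z\|\tilde X\|_\circ,\qquad\tilde X=\theta^*-y+Z\mathbf 1/\sqrt N.$$
By (S3), $\tilde X$ has the same law as each of
$$\theta^*-\theta+\sqrt{g^2-a^2}\,P\epsilon'\qquad\text{and}\qquad\theta^*-\theta+(g-a)P\epsilon,$$
where $\epsilon'$ is an independent copy of $\epsilon$. Apply Jensen's inequality to the first form. Apply the triangle inequality and $\mathbb E\|P\epsilon\|_\circ\le m$ to the second. For all $\tau$, we obtain
$$0\le\mathbb E_\theta(W-\widehat W)\le(1-2a)_+\,m.$$

Also, $W-\widehat W$ is $3\lambda_N$-Lipschitz in $\epsilon$. So $b=\widehat W-3\lambda_N\sqrt{2\log\{1/(1-\alpha)\}}$ is valid at every level. Since $\lambda_N=o(m)$, the hypothesis gives $W\ge(1-r-o_p(1))m$. Hence
$$b\ge\{\min(1,2a)-r-o_p(1)\}\,m.$$
At every fixed level, this is positive with probability tending to one. ∎

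**Proof of Theorem 3.2(b).** Let $u=\sqrt{2\log N}$, $h=(r-a)/g$ and $m=\lfloor N/2\rfloor$. Let $\theta$ have its first $m$ entries equal to $hu$, its next $m$ equal to $-hu$, and any remaining entry zero. Then
$$\|y-\theta\|_\infty=(1+o_p(1))u,\qquad\|\theta^*-\theta\|_\infty=(gh+a+o_p(1))u,$$
so the ratio tends to $r$.

Because $r>2a$, we have $g(h+1)=1+r-2a>1$. Choose $\kappa\in(0,1)$ with $g(h+\kappa)>1$. Form a prior by adding $\kappa u$ to one uniformly chosen entry among the first $m$. The alternative has absolute error $(g(h+\kappa)+o_p(1))u$ at that entry, so $W<0$ with probability tending to one. By (1), $\mathbb P[c>\alpha]\le1-\alpha+o(1)$ under this prior.

It remains to check the classical fact that such a spike is undetectable. The likelihood ratio of the mixture to $\mathbb P_\theta$ is
$$\Lambda=\frac1m\sum_{i\le m}e^{\kappa u\epsilon_i-\kappa^2u^2/2}.$$
Von Bahr and Esseen (1965) show that $\mathbb E|\sum\xi_i|^p\le2\sum\mathbb E|\xi_i|^p$ for independent centered variables and $1\le p\le2$. For $p\in(1,2]$ with $p\kappa^2<1$, this gives
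$$\mathbb E_\theta|\Lambda-1|^p\lesssim N^{(p-1)(p\kappa^2-1)}\to0.$$
The total variation distance thus tends to zero, and the bound on $\mathbb P[c>\alpha]$ transfers to $\mathbb P_\theta$. ∎

### S4 Proofs for nonlinear estimates

**Proof of Lemma 5.1.** Choose $t_j$ with $|F_{\mu,\ell}(t_j)|>je^{-\|t_j\|^2/j}$. Since $F_{\mu,\ell}$ is bounded, $\|t_j\|\to\infty$. Take $v=1$, $t=t_j$ and $n=\lceil e^{\|t_j\|^2/4}\rceil$. Then $V$ is constant and $n\eta^2=ne^{-\|t_j\|^2/2}\to0$. For large $j$,
$$D\ge|F_{\mu,\ell}(t_j)|-F_{\mu,\ell}(0)e^{-\|t_j\|^2/2}\ge e^{-\|t_j\|^2/j}\ge n^{-4/j}.$$
So $(\delta,\ell)$ is $0$-hard, and (S1) gives $\gamma=1$.

For the last claim, Gaussian decay of $F_{0,\ell}$ would make $R_\ell\phi$ entire, and hence $R_\ell$ as well. ∎

**Proof of Lemma 5.2.** Under $y\sim\mathcal N(\mu,2I)$, the vector $\delta(y)$ has a density $p_\mu$ that is entire and bounded by $Ke^{K\|z\|^2}$. In particular, $p_\mu>0$ almost everywhere on $\mathbb R^d$.

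*Step 1: inverting the rule.* A monotone set-valued map on $\mathbb R^d$ has at most one value outside a Lebesgue null set (Zarantonello, 1973). Apply this to the inverse relation of $\delta$. Since $\delta(y)$ has a density, $\delta$ is injective on a Borel set of full measure. By the Lusin–Souslin theorem it has a Borel inverse $\psi$ there, which is defined almost everywhere because $p_0>0$ almost everywhere. The Gaussian likelihood ratio now gives
$$p_\mu(u)=p_0(u)\exp\{\mu^\top\psi(u)/2-\|\mu\|^2/4\}\quad\text{for almost every }u.\tag{S4}$$

*Step 2: the inverse is a polynomial.* Fix a coordinate vector $\mathbf e_j$, and put
$$f_1=e\,p_{2\mathbf e_j}/p_0,\qquad f_2=e^2\,p_{2\sqrt2\,\mathbf e_j}/p_0.$$
By (S4), $f_1=e^{\psi_j}$ and $f_2=e^{\sqrt2\psi_j}$ almost everywhere. Take an open ball $\mathcal B\subset\mathbb R^d$ on which all three densities are positive. By continuity, $f_2=f_1^{\sqrt2}$ on $\mathcal B$.

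Restrict to a complex line $\zeta\mapsto u+\zeta x$ with $u\in\mathcal B$ and $x\in\mathbb R^d$. On this line $f_1$ and $f_2$ are meromorphic, and $f_2'/f_2=\sqrt2\,f_1'/f_1$ by the identity theorem. Both logarithmic derivatives have integer residues. Since $\sqrt2$ is irrational, $f_1$ has no zeros or poles.

The numerator and denominator of $f_1$ are therefore entire functions of order at most two with the same zeros. By Hadamard's factorization theorem, $f_1$ is the exponential of a polynomial in $\zeta$ of degree at most two. Thus all third directional derivatives of $\log f_1$ vanish on $\mathcal B$, so $\log f_1$ agrees there with a polynomial $q_j$ of degree at most two.

The identity $e\,p_{2\mathbf e_j}=p_0e^{q_j}$ extends from $\mathcal B$ to $\mathbb R^d$. Hence $\psi=q=(q_1,\dots,q_d)$ almost everywhere.

*Step 3: the polynomial is affine.* The map $q$ is monotone on a set of full measure, hence everywhere. The symmetric part of its Jacobian is affine in $u$ and always positive semidefinite, so it is constant. The array $\partial_i\partial_jq_k$ is then symmetric in $(i,j)$ and antisymmetric in $(j,k)$, which forces it to vanish.

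So $q$ is affine. It is invertible because $q(\delta(y))=y$ almost everywhere, and thus $\delta(y)=Cy+k$ almost everywhere. For any fixed $y$, monotonicity gives $(\delta(y)-Cy'-k)^\top(y-y')\ge0$ for a dense set of $y'$, hence for all $y'$. Letting $y'$ approach $y$ from each direction gives $\delta(y)=Cy+k$. ∎

### S5 Proofs of the main results

**Proof of Theorem 2.1.** The affine case is Proposition 4.2. Let $\delta$ be nonaffine. By Lemma 5.2, there is a $\mu$ for which $\mathbb Ee^{it^\top\delta(y)}$ lacks Gaussian decay under $y\sim\mathcal N(\mu,2I)$. This is the marginal law of $y$ when $\theta\sim\mathcal N(\mu,I)$, and all expectations below use that prior.

The sets
$$\mathcal L_j=\{\ell\in\mathcal L:|F_{\mu,\ell}(t)|\le je^{-\|t\|^2/j}\text{ for all }t\}$$
are closed, because $F_{\mu,\ell}(t)=\mathbb E[e^{it^\top\theta}\ell(X)]$ and $\mathbb E\|X\|^2<\infty$. We claim that they have empty interior. By Baire's theorem, the complement of their union is then a dense $G_\delta$ set, and Lemma 5.1 applies to each of its members.

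Suppose that $\mathcal L_j$ contains a ball about $\ell_0$. The class $\mathcal L$ is convex and bounded, so there is a $\lambda>0$ with $(1-\lambda)\ell_0+\lambda\ell\in\mathcal L_j$ for all $\ell\in\mathcal L$. By linearity,
$$|F_{\mu,\ell}(t)|\le\zeta(t):=\frac{2j}\lambda e^{-\|t\|^2/j}\qquad\text{for all }\ell\in\mathcal L\text{ and all }t.$$

For $t\ne0$, put $\omega=t/\|t\|$. The losses $\ell_r(u)=(|\omega^\top u|-r)_+$, for $r\ge0$, belong to $\mathcal L$ and satisfy
$$1-\cos(t^\top u)=\|t\|^2\int_0^\infty\cos(\|t\|r)\,\ell_r(u)\,dr.$$
Since also $\ell_r(u)\le\|u\|^3/r^2$, Fubini's theorem gives
$$\big|\mathbb E[e^{it^\top\theta}\{1-\cos(t^\top X)\}]\big|\le\|t\|^2\int_0^\infty\min\Big\{\zeta(t),\frac{\mathbb E\|X\|^3}{r^2}\Big\}dr=2\|t\|^2\sqrt{\zeta(t)\,\mathbb E\|X\|^3}.$$
As $|\mathbb Ee^{it^\top\theta}|=e^{-\|t\|^2/2}$, it follows that $\mathbb E[e^{it^\top\theta}\cos(t^\top X)]$ has Gaussian decay. But
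$$2\,\mathbb E[e^{it^\top\theta}\cos(t^\top X)]=\mathbb Ee^{it^\top\delta(y)}+\mathbb E\big[e^{-it^\top\delta(y)}\,\mathbb E(e^{2it^\top\theta}\mid y)\big].$$
The posterior covariance is $I/2$, so the last term has modulus at most $e^{-\|t\|^2}$. Hence $\mathbb Ee^{it^\top\delta(y)}$ has Gaussian decay, contradicting the choice of $\mu$. ∎

**Proof of Theorem 2.2.** (a) A Gaussian prior gives an affine rule with $\rho=\min(1,\tau^4)$, and Proposition 4.2 applies. Let the prior $\Pi$ be non-Gaussian, and in particular not a point mass. The function
$$M(z)=\int e^{z\theta-\theta^2/2}\,\Pi(d\theta)$$
is entire, with $|M(z)|\le e^{(\operatorname{Re}z)^2/2}$, and $\delta=M'/M$. On $\mathbb R$, $\log M$ is strictly convex and lies between an affine function and $y^2/2$. So $\delta$ is strictly increasing and has at most linear growth.

The function $M$ has a complex zero $z_0$. Otherwise, Hadamard's theorem would make $\log M$ a polynomial of degree at most two. By uniqueness of Laplace transforms, $e^{-\theta^2/2}\Pi(d\theta)$ would be proportional to a Gaussian law, and the proper prior $\Pi$ would be Gaussian.

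Suppose that $R_\ell$ is entire. The function
$$R_0(\theta)=\int\operatorname{sgn}(y)(\delta(y)-\theta)\phi(y-\theta)\,dy$$
is also entire. For real $u$, the sign of $\delta(y)-\delta(u)$ is that of $y-u$. Therefore
$$(R_0-R_\ell)(\delta(u))=2\int_0^u\{\delta(z)-\delta(u)\}\,\phi(z-\delta(u))\,dz.\tag{S5}$$
Both sides continue analytically in $u$ along any path from $0$ that avoids the zeros of $M$, with the integral taken along the path.

Follow a loop from $0$ that winds once around $z_0$ and around no other zero. The left side of (S5) is single-valued, so it returns to its initial value $0$. By the residue theorem, the right side becomes
$$4\pi i\,m_0\,\phi(z_0-\delta(0))\ne0,$$
where $m_0$ is the multiplicity of $z_0$. This is a contradiction. So $R_\ell$ is not entire, and Lemma 5.1 applies.

(b) Write
$$R_\ell(\theta)=|\theta|\,\mathbb P_\theta[\delta(y)=0]+\int_{\delta(y)\ne0}|\delta(y)-\theta|\phi(y-\theta)\,dy.$$
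The integral is differentiable at $\theta=0$ by dominated convergence, and the first term is not. Lemma 5.1 applies again. ∎

**Proof of Corollary 2.3.** (a) The proofs of (S1) and Proposition 4.2(a) give a statistic $\widehat W$ with root mean square error at most $n^{1-\rho/2+o(1)}=o(n^\gamma)$. At every fixed level, the bound of Lemma S1 is then positive with probability tending to one.

(b) Each loss in question was shown above to be $\rho$-hard. Denote the sample sizes in the hard sequence by $m$. The expected win $\bar w(\vartheta)=\mathbb E_\vartheta w$ is continuous and takes both signs. On some compact segment it therefore takes every value in an interval $[-w_0,w_0]$ with $w_0>0$.

Since $|\mathbb E_\pi w|\le\sqrt V$, we may append $m'=\lceil m\sqrt V/w_0\rceil$ observations with a common mean $\vartheta$ on that segment, chosen so that $m'\bar w(\vartheta)=-m\mathbb E_\pi w$. Draw the first $m$ means independently from $\pi_0$, or independently from $\pi_1$, as in Lemma S2. The total sample size is $n=m+m'=m^{1+o(1)}$.

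Under the two priors, $W$ has mean $-mD/2$ and $mD/2$ respectively, and variance at most $m^{1+o(1)}$. Because $mD\ge m^{1-\rho/2-o(1)}$ and $\rho<1$,
$$\mathbb P_0[W\le0]\to1\qquad\text{and}\qquad\varepsilon_n:=\mathbb P_1[W<n^\gamma]\to0.$$
The total variation distance between the two laws of the data tends to zero. So (1) gives $\mathbb P_1[c>\alpha]\le1-\alpha+o(1)$.

By Markov's inequality, the parameters with $\mathbb P_\theta[W<n^\gamma]\le\sqrt{\varepsilon_n}$ have mass at least $1-\sqrt{\varepsilon_n}$ under the second prior. At least one of them satisfies $\mathbb P_\theta[c>\alpha]\le1-\alpha+o(1)$. ∎

## References

Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Annals of Statistics* 49.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Butucea, C. and Comte, F. (2009). Adaptive estimation of linear functionals in the convolution model and applications. *Bernoulli* 15.

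Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39.

Cramér, H. (1936). Über eine Eigenschaft der normalen Verteilungsfunktion. *Mathematische Zeitschrift* 41.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Annals of Statistics* 19.

Fourdrinier, D. and Wells, M. T. (2012). On improved loss estimation for shrinkage estimators. *Statistical Science* 27.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

Lindley, D. V. and Smith, A. F. M. (1972). Bayes estimates for the linear model. *Journal of the Royal Statistical Society, Series B* 34.

Lu, K. L. and Berger, J. O. (1989). Estimation of normal means: frequentist estimation of loss. *Annals of Statistics* 17.

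Mukherjee, G., Brown, L. D. and Rusmevichientong, P. (2015). Efficient empirical Bayes prediction under check loss using asymptotic risk estimates. arXiv:1511.00028.

Oliveira, N. L., Lei, J. and Tibshirani, R. J. (2021). Unbiased risk estimation in the normal means problem via coupled bootstrap techniques. arXiv:2111.09447.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics* 9.

Trippe, B. L., Deshpande, S. K. and Broderick, T. (2021). Confidently comparing estimates with the c-value. arXiv:2102.09705.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics* 36.

Zarantonello, E. H. (1973). Dense single-valuedness of monotone operators. *Israel Journal of Mathematics* 15.
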